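\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\bf The Perturbed Subgradient Method Finds Only Local Minima:\\ Robust Matrix Recovery and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In over-parameterized robust matrix recovery, the subgradient method approaches the true solution even when that solution is a saddle point of the $\ell_1$-loss. Such saddles can lack an active manifold, which the known nonsmooth escape theorems require, and it has been unclear whether the method can stay near them forever. We prove that, under an arbitrarily small Gaussian perturbation, it cannot. For almost every measurement operator, at every sample size and search rank, bounded trajectories accumulate only at local minima. These minima are global once the search rank is large. With $m$ Gaussian measurements in dimension $d$, of which a fraction $p$ are outliers, convergence to the truth is possible up to a search rank of order $(1-p)^2m/d$, and has probability zero beyond that order. The underlying escape theorem applies to any weakly convex function satisfying an error bound. Finally, we prove that bounded trajectories converge to local minima for almost every linear tilt of an arbitrary locally Lipschitz definable function. This removes the assumption of Clarke regularity from a theorem of Davis, Drusvyatskiy and Jiang, and covers trimmed losses and ReLU networks.
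\end{abstract}

\section{Introduction}
The success of local search in smooth low-rank matrix recovery is usually explained in two steps. First, noisy gradient methods do not converge to strict saddle points~\cite{pemantle,brandiere,ge}. Second, under the restricted isometry property, all local minima are global~\cite{bhojanapalli}. The first step is what makes the second one useful: it turns a statement about the landscape into a statement about the algorithm.

When some measurements are outliers, the squared loss is replaced by the $\ell_1$-loss, and the first step is no longer available. Ma and Fattahi~\cite{signrip} bypassed it. They introduced Sign-RIP and showed that the subgradient method (SubGD), stopped at a suitable time, is close to a rank-one ground truth even if the rank is over-estimated. They conjectured that their geometric step sizes make the stopping rule unnecessary, and they left polynomially decaying step sizes for future study. Later work made the long-run behavior more puzzling. SubGD approaches the truth with a number of measurements that does not depend on the search rank~\cite{mf23}, but in this regime the truth is a strict saddle~\cite{mflocal}. Wang, Ma and Fattahi~\cite{wmf} have since shown that such saddles can lack an active manifold. This places them outside the nonsmooth escape theory~\cite{ddj,bhs}, and suggests that SubGD may be unable to leave them.

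The question behind these works is \emph{which points the subgradient method can converge to}. We answer it for the randomly perturbed method, which is the standard setting for escape theorems. Our contributions are the following.
\begin{itemize}
\item[-] \textit{(Escape without an active manifold)} On a weakly convex function, the method almost surely does not converge to a critical set that satisfies an error bound and contains no local minimum (Theorem~\ref{thm:escape}).
\item[-] \textit{(Characterization of the limit points)} For almost every measurement operator, bounded trajectories on the factorized $\ell_1$-loss accumulate only at local minima. There is no condition on the sample size, the ranks, the outliers or the initial point. For search rank at least $\min\{d,\sqrt{8m}\}$, the limit points are global minima (Theorem~\ref{thm:limits}).
\item[-] \textit{(When early stopping is necessary)} With Gaussian measurements, we determine up to a universal constant the largest search rank at which convergence to the truth is possible. Above it, a single outlier rules out convergence (Theorem~\ref{thm:threshold}).
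\item[-] \textit{(Beyond weak convexity)} For every locally Lipschitz definable function and almost every linear tilt, bounded trajectories converge to strict local minima (Theorem~\ref{thm:general}). The earlier theorems assume weak convexity~\cite{bhs} or Clarke regularity~\cite{ddj}.
\end{itemize}

\paragraph{Notations}
For matrices, $\inner{X}{Y}=\mathrm{Tr}(X^\top Y)$, and $\norm{X}$, $\norm{X}_F$, $\norm{X}_*$ are the operator, Frobenius and nuclear norms. For vectors, $\norm{x}$ is the Euclidean norm. Distances between matrices are Frobenius distances. We write $\partial f$ for the Clarke subdifferential~\cite{clarke}, and call $x$ \emph{critical} if $0\in\partial f(x)$. A function $f$ is \emph{$\mu$-weakly convex} if $f+\frac\mu2\norm{\cdot}^2$ is convex. \emph{Definable} means definable in a fixed o-minimal expansion of the real field~\cite{vdd}. Semialgebraic functions are the basic example, and they suffice for the $\ell_1$-loss. The letters $c,C$ denote positive constants that may change between occurrences.

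\section{Background and Prior Work}
Let $X^\star\in\R^{d\times d}$ be positive semidefinite of rank $r$. We observe $\mathbf y=\cA(X^\star)+\mathbf s\in\R^m$, where $\cA(X)_i=\inner{A_i}{X}$, the matrices $A_i$ are symmetric, and $\mathbf s$ is the noise. We treat $X^\star$ and $\mathbf s$ as fixed. Random noise independent of $\cA$, as in~\cite{signrip}, is covered by conditioning. For a search rank $r'$, the loss is
\begin{equation}\label{eq:loss}
f_{\ell_1}(U)=\frac1m\norm{\mathbf y-\cA(UU^\top)}_1,\qquad U\in\R^{d\times r'}.
\end{equation}
Each summand is a maximum of two quadratics, so $f_{\ell_1}$ is semialgebraic and weakly convex.

For a locally Lipschitz function $f:\R^n\to\R$ and an arbitrary initial point $x_1$, the \emph{perturbed subgradient method} (PSubGD) is
\begin{equation}\label{eq:alg}
x_{t+1}=x_t-\eta_t(g_t+\sigma\xi_t).
\end{equation}
Let $\cF_t$ be the history up to and including $x_t$. The following assumption is in force throughout.

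\begin{assumption}[Algorithm]\label{ass}
The step sizes are $\eta_t=\eta_0t^{-\gamma}$ with $\eta_0>0$ and $\frac12<\gamma<1$, and $\sigma>0$. The vector $\xi_t$ is standard Gaussian and independent of $(\cF_t,g_t)$. The direction $g_t$ satisfies $\bar g_t:=\E[g_t\mid\cF_t]\in\partial f(x_t)$, and $\norm{g_t}$ is at most a locally bounded function of $x_t$.
\end{assumption}

Both full and mini-batch subgradients are allowed, and $\sigma$ may be arbitrarily small. We use the following known result.

\begin{proposition}[Davis, Drusvyatskiy, Kakade and Lee~\cite{ddkl}]\label{prop:ddkl}
Let $f$ be locally Lipschitz and definable. Almost surely on the event that $(x_t)$ is bounded, every limit point is critical and $f(x_t)$ converges.
\end{proposition}

The argument of~\cite{ddkl} is pathwise once $\sum_t\eta_t(g_t-\bar g_t+\sigma\xi_t)$ converges, so it applies on the event of boundedness. On this event we also have $x_{t+1}-x_t\to0$, so the set of limit points is connected.

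\paragraph{Sign-RIP and finite horizons.}
The guarantees of~\cite{signrip,mf23} use geometrically decaying step sizes and bound the error at a prescribed time. Since these step sizes have a finite sum, they act as a stopping rule themselves. Exact convergence is known when the rank is correctly specified~\cite{lzsv}, or when the sample size grows with $r'$~\cite{ding}. In both cases the truth is a minimum of the loss.

\paragraph{Active strict saddles.}
An \emph{active manifold} at a critical point is a manifold on which $f$ is smooth, and off which all nearby subgradients are bounded away from zero. Davis and Drusvyatskiy~\cite{dd22} showed that proximal methods avoid saddles with negative curvature along such a manifold. Davis, Drusvyatskiy and Jiang~\cite{ddj} and Bianchi, Hachem and Schechtman~\cite{bhs} proved corresponding results for perturbed subgradient methods. Their proofs project the iterates onto the manifold. Active manifolds exist after a generic linear tilt of the objective~\cite{dil}, but this does not help with~\eqref{eq:loss}, where they can be absent even for random measurements~\cite{wmf}.

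\paragraph{Other works.}
Convergence to local minima for generic definable functions without regularity was announced by Schechtman~\cite{sch21}, who identified the additional type of critical point that appears in that setting. To our knowledge, that preprint was withdrawn because of an error in a result on which it relied, and the statement has remained open. Cai, Lai and Li~\cite{cll} study the unperturbed method, with step sizes of order $1/t$, on several robust recovery problems.

\section{Our Approach: Escape Under an Error Bound}
We replace the active manifold by a condition that asks for no smoothness.

\begin{definition}[Error bound]
Let $S$ be a compact set of critical points on which $f$ is constant. We say that $S$ satisfies the \emph{error bound} if there is $c>0$ such that, for all $x$ near $S$,
\[
\dist(0,\partial f(x))\ge c\,\dist(x,S).
\]
\end{definition}

\begin{theorem}[Escape]\label{thm:escape}
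Let $f:\R^n\to\R$ be weakly convex. Suppose that $S$ satisfies the error bound and contains no local minimum of $f$. Then PSubGD satisfies $\PP(\dist(x_t,S)\to0)=0$.
\end{theorem}

This theorem describes a different mechanism from its smooth counterparts, because the unperturbed method may converge to $S$ from an open set of initial points. For example, take $f(x)=x|x|$ and $S=\{0\}$. If $\sigma=0$, $\eta_0<\frac12$ and $x_1>0$, then $x_t=a_tx_1\to0$, where $a_t=\prod_{j<t}(1-2\eta_j)$.

The same example shows that $\gamma<1$ is needed. Take $\sigma>0$, $\gamma=1$ and $\eta_0<\frac14$. As long as the iterates are positive, $x_t/a_t=x_1-\sigma\sum_{j<t}\eta_j\xi_j/a_{j+1}$. This series has finite variance, since $a_t$ has order $t^{-2\eta_0}$. Hence, for large $x_1$, the iterates converge to the saddle with positive probability.

\medskip
\noindent{\bf Sketch of the proof for Theorem~\ref{thm:escape}.}
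The full proof is in Appendix~\ref{app:escape}. As in Pemantle~\cite{pemantle}, we show that the noise repeatedly creates chances to leave, and that a departure is final with constant probability. Let $f=0$ on $S$, and let $V$ be its Moreau envelope, whose use as a Lyapunov function is due to~\cite{dd19}. The error bound forces a convergent trajectory to come within $O(\sqrt{\eta_t})$ of $S$ infinitely often. At a comparable distance, there is a point $z$ where $V$ is a large negative multiple of $\eta_t$.

We shift the mean of the noise by a large multiple of $x-z$. This shift has size $O(\sqrt{\eta_t})$, so it cannot cancel the subgradients. By weak convexity, it nevertheless brings the iterates close to $z$ in $O(1/\eta_t)$ steps. The relative entropy of the shift is $O(1)$, so the original process gets there with constant probability. From there, $V$ is unlikely to return to zero.\hfill$\square$

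\section{Characterization of Limit Points in Robust Matrix Recovery}
Call $F:\R^{d\times r'}\to\R$ \emph{invariant} if $F(U)$ depends only on $UU^\top$. Its critical points form \emph{orbits} $\{U:UU^\top=X\}$. If one point of an orbit is a local minimum, then all are. For such functions we perturb by a linear function of $UU^\top$, as in the analysis of semidefinite programs with generic cost~\cite{bvb}. This need not create active manifolds, but it does yield the error bound.

\begin{theorem}[Generic error bound]\label{thm:eb}
Let $F$ be weakly convex, definable and invariant. For Lebesgue-almost every symmetric matrix $M$, the function $F_M(U)=F(U)-\inner{M}{UU^\top}$ has finitely many critical orbits, and each of them satisfies the error bound.
\end{theorem}

For the loss~\eqref{eq:loss}, no term needs to be added. Near a point where the $i$-th residual is nonzero, the matrix $\pm A_i/m$ already plays the role of $M$. This leads to our main result on matrix recovery.

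\begin{theorem}[Limit points]\label{thm:limits}
Fix $d,m,r',X^\star$ and $\mathbf s$. For Lebesgue-almost every $(A_1,\dots,A_m)$, the following holds for PSubGD on $f_{\ell_1}$ from every initial point. Almost surely, if $(U_t)$ is bounded, then all its limit points are local minima. If also $r'\ge\min\{d,\sqrt{8m}\}$, then on the same event
\[
f_{\ell_1}(U_t)\longrightarrow\inf_{X\succeq0}\frac1m\norm{\mathbf y-\cA(X)}_1 .
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:limits}. Theorem~\ref{thm:limits} applies to every measurement distribution with a density, and uses no form of RIP. It shows that local optimality does govern the long-run behavior of the perturbed method, including at the saddles studied in~\cite{mflocal,wmf}.

\section{Over-parameterized Robust Matrix Recovery Without Early Stopping}
We now determine when the true solution is a possible limit. A \emph{standard Gaussian} symmetric matrix has independent entries on and above the diagonal, with variances $1$ and $\frac12$ respectively.

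\begin{theorem}[Threshold for convergence]\label{thm:threshold}
There are universal constants $c,C>0$ with the following property. Let the $A_i$ be independent and standard Gaussian, let $2\le 2r\le r'\le d$, and let $\mathbf s$ have exactly $pm$ nonzero entries, where $0<p<1$. With probability at least $1-Ce^{-cd}$ over the measurements, PSubGD satisfies the following from every initial point.
\begin{enumerate}
\item[(a)] If $(1-p)^2m\ge Cdr'$, then $U_tU_t^\top\to X^\star$ with positive probability.
\item[(b)] If $(1-p)^2m\le cdr'$, then $U_tU_t^\top\to X^\star$ with probability zero.
\item[(c)] If $m\le cd^2$ and $r'\ge\min\{d,\sqrt{8m}\}$, then almost surely either $(U_t)$ is unbounded or $\cA(U_tU_t^\top)\to\mathbf y$. In both cases,
\[
\limsup_{t\to\infty}\norm{U_tU_t^\top-X^\star}_F\ge c\norm{\mathbf s}/d .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:threshold}. That local optimality of the truth changes at a sample size of order $dr'$ is known from~\cite{mflocal}. We give a short derivation with constants independent of $p$. The new content is the conclusion about the algorithm.

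Part (b) holds even if the method starts at an exact factor of $X^\star$, and even if only one measurement is corrupted. Part (c) says that a heavily over-parameterized bounded trajectory eventually fits every outlier, so that its error grows with their magnitude.

\begin{remark}
The conjecture in~\cite{signrip} concerns geometric step sizes and a sample size of order at least $dr'$, and Theorem~\ref{thm:threshold} does not contradict it. The theorem identifies that sample size as the boundary of the regime in which PSubGD can be left running. With a sample size independent of $r'$, as in~\cite{mf23}, the approach to the truth is only temporary.
\end{remark}

\section{Beyond Weak Convexity}
Many robust losses are not weakly convex, or even Clarke regular. Examples are capped and trimmed $\ell_1$-losses and the median of the absolute residuals. Training losses of ReLU networks have the same difficulty. Our method handles all of these after a generic tilt.

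\begin{theorem}[Definable functions]\label{thm:general}
Let $f:\R^n\to\R$ be locally Lipschitz and definable. For Lebesgue-almost every $v\in\R^n$, the following holds for PSubGD on $f_v(x)=f(x)-\inner{v}{x}$ from every initial point. Almost surely, either $(x_t)$ is unbounded or it converges to a strict local minimum of $f_v$.
\end{theorem}

\noindent{\bf Sketch of the proof for Theorem~\ref{thm:general}.}
The full proof is in Appendix~\ref{app:general}. Each critical point lies on a manifold along which $f_v$ is smooth and nondegenerate. In~\cite{ddj,bhs}, regularity ensures that negative subgradients point toward this manifold, so the distance to it is a Lyapunov function. Without regularity this fails.

We instead magnify $f_v$ in the directions transverse to the manifold. A dimension count shows that, for generic $v$, the limiting gradient field stays away from zero even after convexification. This lets us construct a homogeneous function $W$, smooth away from the origin, that decreases at a uniform rate along the field. If $W$ is positive, then $W^2$ replaces the squared distance, and the proof of Theorem~\ref{thm:escape} applies. If $W$ takes a negative value, then a single Gaussian step can enter a region from which the iterates are carried away.\hfill$\square$

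\section{Conclusion}
The perturbed subgradient method avoids non-minimizing critical points in two settings that earlier theory did not reach: weakly convex problems without active manifolds, and generic definable problems without regularity. In robust matrix recovery, this determines the search rank above which the method must be stopped early.

Our results are asymptotic, and they do not bound the escape time in terms of the dimension. They also use the Gaussian perturbation. Theorem~\ref{thm:escape} is false without a perturbation, but we do not know whether Theorem~\ref{thm:limits} holds for unperturbed SubGD from a random initial point.

\appendix
\section*{\centering Appendix}

\section{Proof of Theorem~\ref{thm:escape}}\label{app:escape}
We write $\E_t=\E[\,\cdot\mid\cF_t]$. The two lemmas below hold for every locally Lipschitz $f$.

\begin{lemma}[One step]\label{lem:step}
For every bounded set $\cN$ there is a constant $C_0$ with the following property. Suppose that $x_t\in\cN$ and $V(x_t+\omega)\le V(x_t)+\inner{a}{\omega}+L\norm{\omega}^2$ for all $\omega$. If $\lambda>0$ and $8\lambda L\sigma^2\eta_t^2\le1$, then
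\[
\E_te^{\lambda V(x_{t+1})}\le\exp\left(\lambda V(x_t)-\lambda\eta_t\inner{a}{\bar g_t}+C_0\lambda^2\eta_t^2\norm{a}^2+C_0\lambda L\eta_t^2\right).
\]
\end{lemma}
\begin{proof}
Use $\norm{g_t+\sigma\xi_t}^2\le2\norm{g_t}^2+2\sigma^2\norm{\xi_t}^2$. Apply Hoeffding's lemma to the bounded variable $\inner{a}{g_t}$. For the independent Gaussian part, use
\[
\E e^{\inner{b}{\xi}+\beta\norm{\xi}^2}=(1-2\beta)^{-n/2}e^{\norm{b}^2/(2-4\beta)}\le e^{2n\beta+\norm{b}^2},
\]
with $b=-\lambda\eta_t\sigma a$ and $\beta=2\lambda L\sigma^2\eta_t^2\le\frac14$.
\end{proof}

\begin{lemma}[Escape criterion]\label{lem:escape}
Let $S$ be compact, let $\cN$ be a bounded open neighborhood of $S$, and let $0<c\le1\le L$. Assume the following, where the displayed inequalities hold for all $x\in\cN$ and $g\in\partial f(x)$.
\begin{enumerate}
\item[(i)] A function $V:\R^n\to\R$ has $L$-Lipschitz gradient, $V$ and $\nabla V$ vanish on $S$, and
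\[
\inner{\nabla V(x)}{g}\ge c\,\dist(x,S)^2 .
\]
\item[(ii)] For every sufficiently small $\rho>0$ and every $\bar x\in S$, there is a point $z$ with $\norm{z-\bar x}\le\rho$ and $V(z)\le-c\rho^2$. There is also a function $\Psi:\R^n\to[0,\infty)$ with $L$-Lipschitz gradient such that $\Psi(z)=0$ and
\[
\Psi(x)\ge c\norm{x-z}^2,\qquad\norm{\nabla\Psi(x)}^2\ge c\Psi(x),\qquad\inner{\nabla\Psi(x)}{g}\ge-L(\Psi(x)+\rho^2).
\]
\end{enumerate}
Then $\PP(\dist(x_t,S)\to0)=0$.
\end{lemma}
\begin{proof}
Put $e_t=\dist(x_t,S)$ and $V_t=V(x_t)$. By (i), $\norm{\nabla V(x_t)}\le Le_t$ and $|V_t|\le Le_t^2/2$. It suffices to show, for each large $t_0$, that the event
\[
\Omega=\{x_t\in\cN\text{ for all }t\ge t_0,\text{ and }e_t\to0\}
\]
has probability zero. Let $\pi_t=\PP(\Omega\mid\cF_t)$. By L\'evy's zero-one law, $\pi_t\to1$ almost surely on $\Omega$. All times below are large and at least $t_0$.

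Set $\theta=c/(4C_0L^2)$ and $K_0=4C_0L/c$. Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:super}
\E_te^{\lambda V_{t+1}}\le\exp\left(\lambda V_t-\tfrac c4\lambda\eta_te_t^2\right)
\quad\text{if }x_t\in\cN,\ e_t^2\ge K_0\eta_t,\ 0<\lambda\le2\theta/\eta_t .
\end{equation}

\emph{Step 1: a low value of $V$ is unlikely to be reversed.} Let $K_1=LK_0/2$. Fix $t$, and let $T$ be the first time $j\ge t$ at which $x_j\notin\cN$ or $V_j>-K_1\eta_t$. For $t\le j<T$ we have $e_j^2\ge K_0\eta_t\ge K_0\eta_j$. Hence $\exp(\theta V_{j\wedge T}/\eta_t)$ is a nonnegative supermartingale. On $\Omega$ we have $V_j\to0$, so $T$ is finite and $V_T>-K_1\eta_t$. Optional stopping gives $\pi_t\le\exp(\theta V_t/\eta_t+\theta K_1)$. With $K=K_1+1/\theta$, we obtain
\begin{equation}\label{eq:noreturn}
V_t\le-K\eta_t\quad\Longrightarrow\quad\pi_t\le\tfrac12 .
\end{equation}

\emph{Step 2: almost surely on $\Omega$, we have $e_t^2<K_0\eta_t$ infinitely often.} Let $Y_t=V_t/\eta_t$. Since $\gamma<1$, we have $\eta_{t+1}^{-1}-\eta_t^{-1}\to0$. Apply~\eqref{eq:super} with $\lambda=\theta/\eta_{t+1}$. If $x_t\in\cN$ and $e_t^2\ge K_0\eta_t$, then
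\[
\E_te^{\theta Y_{t+1}}\le\exp\left(\theta Y_t+\tfrac{\theta L}{2}(\eta_{t+1}^{-1}-\eta_t^{-1})e_t^2-\tfrac{c\theta}{4}e_t^2\right)\le\exp(\theta Y_t-c_1\eta_t),
\]
where $c_1=c\theta K_0/8$. Start the process $\exp(\theta Y_t+c_1\sum_{j<t}\eta_j)$ at any large time, and stop it when one of these two conditions fails. It is a nonnegative supermartingale, so it is almost surely bounded. If it is never stopped, then $Y_t\to-\infty$, and~\eqref{eq:noreturn} gives $\pi_t\le\frac12$ eventually. This has probability zero on $\Omega$.

\emph{Step 3: if $e_t^2<K_0\eta_t$, then $\pi_t\le1-c_2$ for a constant $c_2>0$.} Condition on $\cF_t$. Let $\bar x\in S$ be nearest to $x_t$, set $\rho^2=\max\{1,K_0,2K/c\}\,\eta_t$, and take $z,\Psi$ from (ii). Let $t'$ be the first time with $\sum_{t\le j<t'}\eta_j\ge1$. Since $\gamma<1$, we have $t'-t\le4/\eta_t$ for large $t$. Put $\varepsilon=c/(4L)$. If $\norm{x-z}\le\varepsilon\rho$, then
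\begin{equation}\label{eq:target}
V(x)\le-c\rho^2+2L\varepsilon\rho^2=-c\rho^2/2\le-K\eta_{t'} .
\end{equation}

Let $I_j$ be the indicator that $x_t,\dots,x_j$ all lie in $\cN$. Let $\kappa\ge4L/c$ be a constant to be chosen. Define an equivalent law $\PP'$ by giving $\xi_j$ the mean $I_j\kappa\nabla\Psi(x_j)/\sigma$ for $t\le j<t'$. Take $t$ so large that $L\kappa\eta_t\le\frac12$. When $I_j=1$,
\begin{align*}
\E'_j\Psi(x_{j+1})&\le\Psi(x_j)+L\eta_j(\Psi(x_j)+\rho^2)-\kappa\eta_j(1-L\kappa\eta_j)\norm{\nabla\Psi(x_j)}^2+C\eta_j^2\\
&\le(1-c\kappa\eta_j/4)\Psi(x_j)+C_1\eta_j\rho^2,
\end{align*}
where $C_1$ does not depend on $\kappa$ or $t$. Let $a_j=\E'[I_j\Psi(x_j)]$. Since $\norm{x_t-z}\le2\rho$, we have $a_t\le2L\rho^2$. The recursion therefore yields
\[
a_j\le\rho^2\left(2L\exp\Big(-\frac{c\kappa}{4}\sum_{t\le i<j}\eta_i\Big)+\frac{4C_1}{c\kappa}\right),\qquad t\le j\le t'.
\]
Choose $\kappa$, independently of $t$, so that $a_{t'}\le c\varepsilon^2\rho^2/2$. By Markov's inequality and~\eqref{eq:target}, the event
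\[
\mathcal E=\{I_{t'}=0\}\cup\{V_{t'}\le-K\eta_{t'}\}
\]
has $\PP'(\mathcal E)\ge\frac12$.

Since $\Psi\ge0$ has $L$-Lipschitz gradient, $\norm{\nabla\Psi}^2\le2L\Psi$. Hence
\[
\mathrm{KL}(\PP'\,\|\,\PP)=\frac{\kappa^2}{2\sigma^2}\sum_{t\le j<t'}\E'\left[I_j\norm{\nabla\Psi(x_j)}^2\right]\le C(t'-t)\rho^2\le H
\]
for a constant $H$ independent of $t$. The data-processing inequality gives $H\ge\PP'(\mathcal E)\log(1/\PP(\mathcal E))-\log2$. Thus $\PP(\mathcal E)\ge e^{-2H-2}$. On $\mathcal E$ we have $\pi_{t'}\le\frac12$, by~\eqref{eq:noreturn} and the definition of $\Omega$. Therefore $\pi_t\le1-\frac12e^{-2H-2}$.

Steps 2 and 3 show that $\pi_t\not\to1$ almost surely on $\Omega$. Hence $\PP(\Omega)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:escape}]
Let $f$ be $\mu$-weakly convex with $\mu>0$, and normalize $f=0$ on $S$. Define
\[
V(x)=\min_z\left\{f(z)+\mu\norm{x-z}^2\right\},
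\]
and let $\hat x$ be the minimizer. We use the standard properties of this envelope; see~\cite{dd19,dd22}. The map $x\mapsto\hat x$ is $2$-Lipschitz and fixes every critical point, and $\nabla V(x)=2\mu(x-\hat x)\in\partial f(\hat x)$. In particular, $\nabla V$ is Lipschitz, and $V$ and $\nabla V$ vanish on $S$.

For $g\in\partial f(x)$, weak convexity gives $\inner{g-\nabla V(x)}{x-\hat x}\ge-\mu\norm{x-\hat x}^2$. Equivalently,
\begin{equation}\label{eq:moreau}
\inner{\nabla V(x)}{g}\ge\tfrac12\norm{\nabla V(x)}^2 .
\end{equation}
For $x$ near $S$, the error bound at $\hat x$ gives $\dist(x,S)\le\norm{x-\hat x}+\dist(\hat x,S)\le C\norm{\nabla V(x)}$. This proves condition (i) of Lemma~\ref{lem:escape}. Since $|V|\le C\dist(\cdot,S)^2$, it also shows that $\norm{\nabla V}\ge2a\sqrt{|V|}$ near $S$, for some $a>0$.

To prove (ii), fix a small $\rho$ and $\bar x\in S$. Since $\bar x$ is not a local minimum, some $x'$ within $\rho/4$ of $\bar x$ has $V(x')\le f(x')<0$. Follow the negative gradient flow of $V$ from $x'$. Its speed is bounded below, and $\sqrt{-V}$ increases by at least $a$ per unit of length. After length $\rho/4$ we reach a point $x''$ with $\norm{x''-\bar x}\le\rho/2$ and $V(x'')\le-a^2\rho^2/16$. Its proximal point $z$ satisfies
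\[
\norm{z-\bar x}\le\rho,\qquad V(z)\le f(z)\le V(x'')\le-a^2\rho^2/16 .
\]
Take $\Psi(x)=\norm{x-z}^2$. Criticality of $\bar x$ gives $f(x)\ge-\frac\mu2\norm{x-\bar x}^2$. Hence
\[
\inner{\nabla\Psi(x)}{g}\ge2(f(x)-f(z))-\mu\norm{x-z}^2\ge-3\mu(\Psi(x)+\rho^2).
\]
The other requirements on $\Psi$ are immediate, and Lemma~\ref{lem:escape} applies.
\end{proof}

\section{Proofs for the Limit Points}\label{app:limits}
We use the facts about definable sets collected in Appendix~\ref{app:aux}.

\subsection{Proof of Theorem~\ref{thm:eb}}
The set of $M$ for which some critical orbit violates the error bound is definable. Suppose that it has an interior point. We derive a contradiction by differentiating with respect to $M$.

\emph{Choice of a family.} On a box of such matrices $M$, choose definably a violating orbit $S_M=\{U:UU^\top=X_0(M)\}$. After shrinking the box, $X_0$ is $C^1$ and has constant rank $j$, and there is a fixed $B\in\R^{d\times j}$ with $B^\top X_0B$ invertible. Set
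\[
U_0(M)=\left[X_0B(B^\top X_0B)^{-1/2},\ 0\right]\in S_M ,
\]
with $U_0=0$ if $j=0$. Note that $U_0$ is a smooth function of $X_0$.

By invariance, any $U$ can be rotated so that $U_0$ is a nearest point to it in $S_M$. Failure of the error bound thus means that
\[
\frac1\rho\inf\left\{\norm{G}_F:\ G\in\partial F_M(U),\ \norm{U-U_0}_F=\dist(U,S_M)=\rho\right\}
\]
has lower limit zero as $\rho\downarrow0$. By monotonicity, its limit is zero. Choose corresponding definable maps $U(M,\rho)$ and $G(M,\rho)$, with $\norm{G}_F=o(\rho)$ for each $M$. Put
\[
J_0(M)=F_M(U_0),\qquad J(M,\rho)=F_M(U)-J_0(M).
\]
After shrinking again, $U$, $J$ and $J_0$ are $C^1$.

\emph{Differentiation.} If a weakly convex function is differentiable along a $C^1$ curve, then its derivative is the inner product of the velocity with any subgradient. This follows by applying the subgradient inequality in both directions of time. Consequently, for every symmetric $Y$,
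\[
\nabla J_0=-X_0,\qquad\partial_\rho J=\inner{G}{\partial_\rho U},\qquad
\mathrm D_MJ[Y]=-\inner{Y}{UU^\top-X_0}+\inner{G}{\mathrm D_MU[Y]} .
\]
For fixed $M$, the quotient $(U-U_0)/\rho$ is bounded. By monotonicity and the mean value theorem, $\partial_\rho U$ is bounded as $\rho\downarrow0$. Integrating the second identity gives $J=o(\rho^2)$.

Apply Lemma~\ref{lem:deriv} to $J/\rho^2$ and to $(U-U_0)/\rho$. We obtain a matrix $M$ at which $\mathrm D_MJ=o(\rho^2)$ and $\mathrm D_MU=\mathrm D_MU_0+O(\rho)$. At this $M$, the third identity becomes
\begin{equation}\label{eq:envelope}
\inner{Y}{UU^\top-X_0}=\inner{G}{\mathrm D_MU_0[Y]}+o(\rho^2).
\end{equation}

\emph{Contradiction.} Let $H=U-U_0$, and let $P$ be the projection onto $\ker X_0(M)$. By~\eqref{eq:envelope}, $UU^\top-X_0=o(\rho)$, so $U_0H^\top+HU_0^\top=o(\rho)$. Since $U_0$ is a nearest point of the orbit, $U_0^\top H$ is symmetric. Therefore
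\[
\norm{U_0H^\top+HU_0^\top}_F^2=2\norm{HU_0^\top}_F^2+2\norm{U_0^\top H}_F^2 .
\]
It follows that $U_0^\top H=o(\rho)$, and hence $(I-P)H=o(\rho)$.

Next, the function $M'\mapsto\inner{P}{X_0(M')}$ is nonnegative and vanishes at $M$. Thus $\inner{P}{\mathrm D_MX_0[Y]}=0$ for all $Y$. The operator $\mathrm D_MX_0=-\nabla^2J_0$ is self-adjoint, so $\mathrm D_MX_0[P]=0$, and hence $\mathrm D_MU_0[P]=0$. Taking $Y=P$ in~\eqref{eq:envelope} gives $\norm{PH}_F^2=o(\rho^2)$. Altogether $\norm{H}_F=o(\rho)$, which contradicts $\norm{H}_F=\rho$.

The exceptional set therefore has empty interior, and so has measure zero. Outside it, the error bound shows that $\{UU^\top:U\text{ critical}\}$ is discrete. A discrete definable set is finite.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:limits}}
\emph{Local minima.} Let
\[
F^{(i)}(U)=\frac1m\sum_{l\ne i}\left|\inner{A_l}{UU^\top-X^\star}-s_l\right| .
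\]
This function does not depend on $A_i$. Near an orbit on which the $i$-th residual is nonzero, $f_{\ell_1}$ equals $F^{(i)}(U)\pm\frac1m\inner{A_i}{UU^\top}$ plus a constant. Apply Theorem~\ref{thm:eb} for each $i$ and each sign, and then Fubini's theorem. For almost every $\cA$, we conclude that $f_{\ell_1}$ has finitely many critical orbits with positive loss, and that each satisfies the error bound.

By Proposition~\ref{prop:ddkl}, the limit points of a bounded trajectory form a connected critical set on which the loss is constant. If the constant is zero, both claims hold. Otherwise the limit points lie in one of the finitely many orbits. By Theorem~\ref{thm:escape}, this orbit almost surely consists of local minima.

\emph{Global minima.} We use rank reduction, as in~\cite{pataki,bm}. Let $X$, of rank $j$, correspond to an orbit of local minima with positive loss. If $j(j+1)/2>m$, then some symmetric $Y\ne0$, with range contained in that of $X$, has $\cA(Y)=0$. For small $\tau$, the matrices $X+\tau Y$ would give infinitely many orbits of local minima with the same loss. Hence $j\le\sqrt{2m}$.

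Suppose that some $X'\succeq0$ has smaller loss than $X$. Write $X=\bar U\bar U^\top$ with $\bar U\in\R^{d\times j}$, and let $P$ project onto $\ker X$. For some $H$,
\[
X'-X=\bar UH^\top+H\bar U^\top+PX'P .
\]
A feasible system of $m$ linear equations over the semidefinite cone has a solution of rank $k$ with $k(k+1)/2\le m$~\cite{pataki}. Applied on $\ker X$, this gives $E\in\R^{d\times k}$ with $\cA(EE^\top)=\cA(PX'P)$ and $k\le\min\{d-j,\sqrt{2m}\}$. Since $j+k\le r'$, we may set $U_\tau=[\bar U+\tau H,\sqrt\tau E,0]$. Then
\[
\cA(U_\tau U_\tau^\top)=\cA\big((1-\tau)X+\tau X'\big)+O(\tau^2).
\]
By convexity of the $\ell_1$-norm, the loss strictly decreases for small $\tau>0$. This contradicts local minimality.\hfill$\square$

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}
We may assume that $d$ is large. Each estimate on the measurements below holds with probability at least $1-Ce^{-cd}$. Let $S=\{U:UU^\top=X^\star\}$, on which the loss is $f^\star=\norm{\mathbf s}_1/m>0$. The directional derivative of the convex function $X\mapsto\frac1m\norm{\mathbf y-\cA(X)}_1$ at $X^\star$ is
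\[
\psi(\Delta)=\frac1m\sum_{i:s_i=0}|\inner{A_i}{\Delta}|+\inner{N}{\Delta},\qquad N=-\frac1m\sum_{i:s_i\ne0}\mathrm{sign}(s_i)A_i .
\]
The matrix $N$ is $\sqrt{p/m}$ times a standard Gaussian matrix, and it is independent of the clean measurements.

\paragraph{Part (a).}
We have $\norm{N}\le C\sqrt{d/m}$. Since $(1-p)m\ge Cdr'$, the $\ell_1/\ell_2$-RIP~\cite[Proposition 1]{lzsv} shows that the first term of $\psi(\Delta)$ is at least $\frac12(1-p)\norm{\Delta}_F$ for all symmetric $\Delta$ of rank at most $2r'$. Hence, with $\Delta=UU^\top-X^\star$,
\[
f_{\ell_1}(U)-f^\star\ge\psi(\Delta)\ge\left(\tfrac12(1-p)-C\sqrt{dr'/m}\right)\norm{\Delta}_F\ge\tfrac14(1-p)\norm{\Delta}_F .
\]
By the proof of Theorem~\ref{thm:limits}, $S$ has a compact neighborhood $\cN$ containing no other critical points. The Moreau envelope $V$ of $f_{\ell_1}-f^\star$ is nonnegative and vanishes on $S$. By the last display, it is at least some $b>0$ outside $\cN$.

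By~\eqref{eq:moreau}, the process $V(U_t)+C'\sum_{j\ge t}\eta_j^2$ is a nonnegative supermartingale until it leaves $\cN$, for a suitable $C'$. For large $t$ it is below $b/2$ with positive probability, because $U_t$ has an everywhere positive density. Given this event, the iterates remain in $\cN$ with probability at least $\frac12$. Proposition~\ref{prop:ddkl} then gives $\dist(U_t,S)\to0$.

\paragraph{Part (b).}
Let $k=\lceil r'/16\rceil\le r'-r$. Split $\ker X^\star$ orthogonally into subspaces of dimensions $k$ and $d-r-k\ge\max\{4k,d/3\}$. Subscripts $11,21,22$ refer to the corresponding blocks. Consider the rank-$k$ matrices supported on $\ker X^\star$ of the form
\[
Z(B)=\begin{bmatrix}I_k\\B\end{bmatrix}\begin{bmatrix}I_k\\B\end{bmatrix}^{\top}.
\]
It suffices to find $B$ with $\psi(Z(B))<0$. Indeed, $X^\star+\tau Z(B)$ then has smaller loss than $X^\star$ for small $\tau>0$, and it has factors in $\R^{d\times r'}$ tending to $S$. Thus $S$ contains no local minimum, and Theorem~\ref{thm:limits} applies.

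\emph{Case 1: $p\ge\frac12$.} Let $-B$ be the polar factor of $N_{21}$, so that $\norm{Z(B)}_F=2\sqrt k$. The least singular value of $N_{21}$ is at least $c_1\sqrt{d/m}$. Hence $2\inner{N_{21}}{B}\le-2c_1k\sqrt{d/m}$.

Conditionally on $B$, the remaining terms of $\psi(Z(B))$ have mean at most $2(1-p)\sqrt k$. They form a $C\sqrt{k/m}$-Lipschitz function of independent standard Gaussian variables. By concentration,
\[
\psi(Z(B))\le2(1-p)\sqrt k-c_1k\sqrt{d/m}.
\]
This is negative if $(1-p)^2m\le cdr'$ with $c$ small.

\emph{Case 2: $p<\frac12$.} Now $m\le64c\,dk$. Gordon's comparison inequalities~\cite{gordon} and Gaussian concentration give
\[
\min_{\norm{a}=1}\Big\|\sum_ia_i(A_i)_{21}\Big\|_*\ge c_1k\sqrt d,\qquad
\norm{\cA(Y)}\le C_1\sqrt{dk}\,\norm{Y}_F\quad\text{if }\mathrm{rank}(Y)\le k .
\]
For the first bound, the expected minimum is at least $\E\norm{(A_1)_{21}}_*-\sqrt{km}$, and the Lipschitz constant is at most $\sqrt k$. For the second, the expected supremum over unit $Y$ is at most $\sqrt m+\sqrt k\,\E\norm{A_1}$.

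Put $\varepsilon=c_1/C_1$ and $R=\varepsilon c_1k\sqrt d$. For $c$ small, we also have $\norm{\cA(I_k\oplus0)}\le R/2$. Define $\mathcal L(B)_i=2\inner{(A_i)_{21}}{B}$. By the first bound and duality, the image of $\{\norm{B}\le\varepsilon\}$ under $\mathcal L$ contains the Euclidean ball of radius $2R$. By the second, $\norm{\cA(0\oplus B'B'^\top)}\le R$ whenever $\norm{B'}\le\varepsilon$.

Fix $\tau>0$ with $\tau\norm{\mathbf s}\le R/2$. On the ball $\{\norm{B'}\le\varepsilon\}$, the map
\[
B'\longmapsto\left\{B:\ \norm{B}\le\varepsilon,\ \mathcal L(B)=\tau\mathbf s-\cA(I_k\oplus B'B'^\top)\right\}
\]
has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point $B$, which satisfies $\cA(Z(B))=\tau\mathbf s$. Hence $\psi(Z(B))=-\tau f^\star<0$.

\paragraph{Part (c).}
The construction in Case 2 uses only that $m/(dk)$ is small. With $k=\lceil d/16\rceil$, it therefore applies for every $p$ when $m\le cd^2$. It gives a matrix $X^\star+Z(B)/\tau\succeq0$ with zero loss. By Theorem~\ref{thm:limits}, bounded trajectories almost surely satisfy $\cA(U_tU_t^\top-X^\star)\to\mathbf s$. The stated error estimate follows from $\norm{\cA(Y)}\le Cd\norm{Y}_F$. For unbounded trajectories, the upper limit is infinite.\hfill$\square$

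\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\subsection{Charts and Magnification}
A \emph{chart} consists of a permutation of the coordinates of $\R^n$ and a definable $C^3$ map $\varphi:B\to\R^\ell$, where $B\subseteq\R^k$ is open and $k+\ell=n$. Either $k$ or $\ell$ may be zero. For a chart, put
\[
F(y,w)=f(y,\varphi(y)+w),\qquad F_0(y)=F(y,0).
\]
Let $\cO$ be the set of points near which $F$ is $C^1$. It is open and definable, and its complement has measure zero. Define
\[
Z=\left\{(y,\rho,u,q):\ \rho>0,\ u\ne0,\ (y,\rho u)\in\cO,\ q=\nabla_wF(y,\rho u)\right\}.
\]
Property (b) below is a version of the Verdier projection formula of~\cite{bhs,ddj}.

\begin{lemma}[Charts]\label{lem:charts}
The space $\R^n$ is covered by the graphs of finitely many charts such that, for every $\bar y\in B$:
\begin{enumerate}
\item[(a)] $F_0$ is $C^2$ near $\bar y$;
\item[(b)] for some $C$, we have $\norm{\nabla_yF(y,w)-\nabla F_0(y)}\le C\norm{w}$ for all $(y,w)\in\cO$ near $(\bar y,0)$;
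\item[(c)] the fiber of $\mathrm{cl}\,Z$ over $\bar y$ is the closure of the fiber of $Z$ over $\bar y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every definable set is a finite union of graphs of charts. It suffices to show that, in any chart, the properties hold outside a definable subset of $B$ of dimension less than $k$. We then remove the closure of that subset, cover the graph over it by charts of lower dimension, and repeat. For (a) this follows from cell decomposition, and for (c) from Lemma~\ref{lem:closure}.

For (b), let $a(y,\rho)$ be the supremum of $\rho^{-1}\norm{\nabla_yF(y,\rho u)-\nabla F_0(y)}$ over unit $u$ with $(y,\rho u)\in\cO$. An empty supremum is zero. Suppose that $a(y,\rho)\to\infty$ as $\rho\downarrow0$ for all $y$ in an open set. Choose a definable $u(y,\rho)$ attaining at least half of the supremum, and put $H(y,\rho)=(F(y,\rho u)-F_0(y))/\rho$. Both $u$ and $H$ are bounded as $\rho\downarrow0$. By Lemma~\ref{lem:deriv}, their derivatives in $y$ have finite limits for almost every $y$. But
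\[
\nabla_yH=\rho^{-1}\big(\nabla_yF(y,\rho u)-\nabla F_0(y)\big)+(\mathrm D_yu)^\top\nabla_wF(y,\rho u),
\]
which is a contradiction. Thus $a(y,\rho)$ has a finite limit outside a set of dimension less than $k$. Lemma~\ref{lem:closure}, applied to the graph of $1/(1+a)$, makes the bound locally uniform in $y$ outside another such set.
\end{proof}

Fix these charts. When $\ell\ge1$, define for $y\in B$
\[
h_y(u)=\lim_{\rho\downarrow0}\frac{F(y,\rho u)-F_0(y)}{\rho},\qquad
D_y(u)=\mathrm{conv}\{q:(y,0,u,q)\in\mathrm{cl}\,Z\}\quad(u\ne0).
\]
The function $h_y$ is Lipschitz and positively homogeneous. The map $D_y$ has nonempty, uniformly bounded, compact convex values, and its graph over $u\ne0$ is closed. It satisfies $D_y(\lambda u)=D_y(u)$ for $\lambda>0$. Both objects are definable jointly in $(y,u)$.

The first assertion of the next lemma says that $D_y$ is a conservative field in the sense of~\cite{bp}. See~\cite{sch24} for general results on limits of definable gradients.

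\begin{lemma}[Limiting gradients]\label{lem:chain}
Along every Lipschitz curve $u(\tau)\ne0$, for almost every $\tau$,
\[
\tfrac{d}{d\tau}h_y(u(\tau))=\inner{q}{u'(\tau)}\qquad\text{for all }q\in D_y(u(\tau)).
\]
Moreover, $\bigcup_{u\ne0}D_y(u)$ has dimension at most $\ell-1$.
\end{lemma}
\begin{proof}
Let $\tau\mapsto(u(\tau),q(\tau))$ be definable on an open subset of a Euclidean space, with $u(\tau)\ne0$ and $(y,0,u(\tau),q(\tau))\in\mathrm{cl}\,Z$. By Lemma~\ref{lem:charts}(c), the distance from $(u(\tau),q(\tau))$ to the fiber of $Z$ over $(y,\rho)$ has lower limit zero as $\rho\downarrow0$. By monotonicity, it tends to zero. We can therefore choose a definable $u(\tau,\rho)\to u(\tau)$ with
\[
(y,\rho u(\tau,\rho))\in\cO,\qquad\nabla_wF(y,\rho u(\tau,\rho))\to q(\tau).
\]
The quotient $(F(y,\rho u(\tau,\rho))-F_0(y))/\rho$ tends to $h_y(u(\tau))$. Differentiating it in $\tau$ and using Lemma~\ref{lem:deriv}, we find
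\begin{equation}\label{eq:tangent}
\nabla_\tau(h_y\circ u)=(\mathrm D_\tau u)^\top q\qquad\text{for almost every }\tau .
\end{equation}

Applied to a ray with $q$ constant, \eqref{eq:tangent} gives $\inner{q}{u}=h_y(u)$. Next consider a $C^1$ cell of the unit sphere on which $h_y$ is $C^1$. Call a point of the cell bad if some limiting gradient $q$ there disagrees with the derivative of $h_y$ on a tangent vector. The bad points form a set of lower dimension, since otherwise a definable choice of such $q$ would contradict~\eqref{eq:tangent}. By induction on the dimension, the sphere has a finite partition into cells without bad points. These linear identities pass to convex hulls. Thus, on the cone over each cell, every $q\in D_y(u)$ represents the derivative of $h_y$ on the tangent space.

Along a Lipschitz curve, almost every time is a differentiability point of both $u$ and $h_y\circ u$, and is a density point of the set of times spent in the same cone. At such a time, $u'$ is tangent to that cone, and the first assertion follows.

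Over a cell of dimension $j$, each $D_y(u)$ lies in an affine space of dimension $\ell-j-1$. The union over the cell has dimension at most $\ell-1$, which proves the second assertion.
\end{proof}

\subsection{A Smooth Lyapunov Function}
The next construction follows the pattern of converse Lyapunov theorems~\cite{cls}, but it allows $h$ to change sign.

\begin{lemma}[Smoothing]\label{lem:W}
Let $h$ and $D$ have the properties of $h_y$ and $D_y$ stated above, including the chain rule of Lemma~\ref{lem:chain}. Suppose that $0\notin D(u)$ for all $u\ne0$, and let $G\succ0$. There is $c>0$ such that, for every $\varepsilon>0$, some positively homogeneous function $W$, smooth on $\R^\ell\setminus\{0\}$, satisfies
\[
|W(u)-h(u)|\le\varepsilon\norm{u},\qquad\inner{\nabla W(u)}{Gq}\ge c\quad\text{for all }u\ne0,\ q\in D(u).
\]
Moreover, either $h>0$ on the unit sphere or $h$ takes a negative value.
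\end{lemma}
\begin{proof}
By compactness, there are $c,\beta>0$ such that $\inner{q}{Gq}\ge3c$ and $\norm{Gq}+1\le\beta$ for all values $q$ of $D$. Fix a small $\tau\le1/(4\beta)$. For $0<\delta\le\tau/2$, a \emph{$\delta$-step} from $u\ne0$ is a move to $u-\vartheta b$, where $0<\vartheta<\delta\norm{u}$ and
\[
\norm{b-Gq}<\delta\quad\text{for some }q\in D(u')\text{ with }\norm{u'-u}<\delta\norm{u}.
\]
A \emph{chain} is a finite, possibly empty, sequence of such steps. Its duration $T$ is the sum of the numbers $\vartheta$.

We claim that, for small $\delta$, every chain from $u$ with $T\in[\tau\norm{u},2\tau\norm{u}]$ satisfies
\begin{equation}\label{eq:block}
h(u_{\rm end})\le h(u)-2cT .
\end{equation}
By homogeneity, take $\norm{u}=1$. Suppose there were counterexamples with $\delta\to0$. Their linear interpolations are $\beta$-Lipschitz and stay in $\{\frac12\le\norm{u}\le\frac32\}$. By the Arzel\`a--Ascoli theorem and the convergence theorem for convex-valued differential inclusions~\cite[Section 1.4]{aubin}, a subsequence converges to a solution of $u'\in-GD(u)$ of duration at least $\tau$. Along this solution, the chain rule gives $(h\circ u)'\le-3c$. This is a contradiction, and~\eqref{eq:block} follows. It also proves the last assertion of the lemma, by starting a chain at a point where $h\le0$.

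Fix such a $\delta$, and define
\[
W_0(u)=\sup\{h(u_{\rm end})+cT:\text{ chains from }u\}.
\]
Cut a chain into consecutive blocks to which~\eqref{eq:block} applies, followed by a shorter remainder. If the blocks have total duration $T_1$, then the remainder has duration less than $\tau(\norm{u}+\beta T_1)$. Therefore
\[
h(u_{\rm end})+cT\le h(u)-cT_1+(c+\beta\,\mathrm{Lip}(h))\,\tau(\norm{u}+\beta T_1).
\]
If $\tau$ was chosen small enough, this gives $h(u)\le W_0(u)\le h(u)+\frac\varepsilon2\norm{u}$. The function $W_0$ is positively homogeneous. It is lower semicontinuous, because the conditions defining a step are open. By construction, every $\delta$-step satisfies
\begin{equation}\label{eq:dp}
W_0(u-\vartheta b)\le W_0(u)-c\vartheta .
\end{equation}

Let $\chi$ be a smooth probability density on $\R^{\ell\times\ell}$ supported sufficiently near the identity, and set
\[
W(u)=\int W_0(Qu)\chi(Q)\,dQ .
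\]
This function is positively homogeneous and within $\varepsilon\norm{u}$ of $h$. To see that it is smooth near $u_0\ne0$, write $u=\Lambda(u)u_0$ with $\Lambda(u)=I+(u-u_0)u_0^\top/\norm{u_0}^2$. The substitution $Q'=Q\Lambda(u)$ moves all dependence on $u$ into the smooth kernel.

Finally, let $q\in D(u)$. For small $\vartheta$ and all $Q$ in the support of $\chi$, the move from $Qu$ to $Qu-\vartheta QGq$ is a $\delta$-step. Integrating~\eqref{eq:dp} gives $W(u-\vartheta Gq)\le W(u)-c\vartheta$. Letting $\vartheta\downarrow0$ completes the proof.
\end{proof}

\subsection{Completion of the Proof}
\paragraph{Generic tilts.}
In each chart, write $v=(v_1,v_2)\in\R^k\times\R^\ell$, and define the $C^1$ map
\[
\Theta(y,q)=\left(\nabla F_0(y)-\mathrm D\varphi(y)^\top q,\ q\right).
\]
We exclude two sets of tilts. The first is the set of critical values of $\Theta$, which is null by Sard's theorem. The second is the image under $\Theta$ of $\{(y,q):q\in D_y(u)\text{ for some }u\ne0\}$. By Lemma~\ref{lem:chain}, it has dimension at most $n-1$.

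Fix a tilt $v$ that is not excluded in any chart, and let $\bar x=(\bar y,\varphi(\bar y))$ be critical for $f_v$. From now on, $f,F,F_0,h,D$ refer to the tilted function, with $h$ and $D$ taken at $\bar y$. Tilting preserves Lemma~\ref{lem:charts}(a),(b) and the chain rule, and it translates the sets $D(u)$ by $-v_2$.

Clarke's gradient formula~\cite[Theorem 2.5.1]{clarke} expresses $\partial F(\bar y,0)$ as the convex hull of limits of gradients from $\cO$. Lemma~\ref{lem:charts}(b) therefore gives $\nabla F_0(\bar y)=0$. Equivalently, $v=\Theta(\bar y,v_2)$. The two exclusions now imply
\[
\nabla^2F_0(\bar y)\text{ is nonsingular},\qquad0\notin D(u)\text{ for all }u\ne0 .
\]
The critical points in each chart thus form a discrete definable set, so there are finitely many in total. By Proposition~\ref{prop:ddkl}, a bounded trajectory almost surely converges to one of them. It remains to show that either $\bar x$ is a strict local minimum or $\PP(x_t\to\bar x)=0$.

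\paragraph{Local coordinates.}
Normalize $\bar y=0$ and $F_0(0)=0$, and regard $y,w$ as functions of $x$. With $\Phi=\mathrm D\varphi(y)$, their Jacobians are $J_y=[I,0]$ and $J_w=[-\Phi,I]$. On $\cO$,
\[
\nabla f=J_y^\top\nabla_yF+J_w^\top\nabla_wF .
\]
Put $\Gamma=(I+\Phi^\top\Phi)^{-1}$ and $\zeta=y+\Gamma\Phi^\top w$. Then $(\zeta,w)$ is a $C^2$ coordinate system near $\bar x$, and $\mathrm D\zeta=J_y+\Gamma\Phi^\top J_w+O(\norm{w})$. Direct multiplication gives
\[
(J_y+\Gamma\Phi^\top J_w)J_y^\top=\Gamma,\qquad(J_y+\Gamma\Phi^\top J_w)J_w^\top=0 .
\]
Together with Lemma~\ref{lem:charts}(b), this yields
\begin{equation}\label{eq:along}
\mathrm D\zeta\,g=\Gamma\nabla F_0(\zeta)+O(\norm{w})
\end{equation}
for $g=\nabla f(x)$ at points of $\cO$ near $\bar x$.

If $\ell\ge1$, take $W$ from Lemma~\ref{lem:W} with $G=I+\mathrm D\varphi(0)\mathrm D\varphi(0)^\top$. As $x\to\bar x$, we have $J_w\nabla f=G\nabla_wF+o(1)$. Every limit $(u,q)$ of $(w/\norm{w},\nabla_wF)$ satisfies $q\in D(u)$. By compactness, for some $c_0>0$ and all such $x$ near $\bar x$,
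\begin{equation}\label{eq:across}
\inner{\nabla W(w)}{J_wg}\ge c_0\qquad\text{if }w\ne0 .
\end{equation}
By Clarke's gradient formula, \eqref{eq:along} and~\eqref{eq:across} extend to all $x$ near $\bar x$ and all $g\in\partial f(x)$. Lemma~\ref{lem:W} leaves two cases.

\paragraph{Case 1: $h>0$ on the unit sphere, or $\ell=0$.}
When $\ell=0$, omit all terms involving $w$. First suppose that $\nabla^2F_0(0)\succ0$, which includes the case $k=0$. By Lemma~\ref{lem:charts}(b), the function $y\mapsto F(y,w)-F_0(y)$ is $C\norm{w}$-Lipschitz near zero. This holds first for almost every small $w$, and then for all small $w$ by continuity. Hence
\[
F(y,w)\ge F_0(y)+h(w)-o(\norm{w})-C\norm{y}\norm{w}\ge c\left(\norm{y}^2+\norm{w}\right),
\]
so $\bar x$ is a strict local minimum.

Otherwise $\nabla^2F_0(0)$ has a unit eigenvector $e$ with a negative eigenvalue. Choose $W$ close enough to $h$ that $W(w)\ge c\norm{w}$. The function $W^2$ is homogeneous of degree two and smooth away from zero, so its gradient is Lipschitz. We verify Lemma~\ref{lem:escape} with $S=\{\bar x\}$ and
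\[
V=F_0(\zeta)+W(w)^2 .
\]
By~\eqref{eq:along}, \eqref{eq:across} and nonsingularity of the Hessian,
\[
\inner{\nabla V}{g}\ge c\norm{\zeta}^2-C\norm{\zeta}\norm{w}+c\norm{w}\ge c'\norm{x-\bar x}^2
\]
near $\bar x$. This is condition (i).

For (ii), let $z$ have coordinates $(\zeta,w)=(a\rho e,0)$, where the constant $a>0$ is small enough that $\norm{z-\bar x}\le\rho$. Then $V(z)\le-c\rho^2$. Put
\[
\Psi=\norm{\zeta-a\rho e}^2+W(w)^2 .
\]
We have $\Psi\ge c\norm{x-z}^2$. Euler's identity in the coordinates $(\zeta-a\rho e,w)$ gives $\norm{\nabla\Psi}^2\ge c\Psi$. Moreover, \eqref{eq:along} and~\eqref{eq:across} give
\[
\inner{\nabla\Psi}{g}\ge-C\norm{\zeta-a\rho e}\left(\norm{\zeta}+\norm{w}\right)\ge-C'(\Psi+\rho^2).
\]
All constants are independent of $\rho$. Multiplying $V$ and $\Psi$ by a fixed nonnegative cutoff, equal to one near $\bar x$, extends them to $\R^n$. Lemma~\ref{lem:escape} now gives $\PP(x_t\to\bar x)=0$.

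\paragraph{Case 2: $h(u_0)<0$ for some $u_0$.}
Choose $W$ with $W(u_0)<0$. Use a cutoff to extend $w(x)$ to a compactly supported $C^2$ map, and put $R(x)=W(w(x))$. The function $R$ is Lipschitz, $|R|\le C\norm{w}$, and its Hessian has norm at most $C/\norm{w}$ where $w\ne0$. Therefore, if $w(x)\ne0$,
\[
R(x+\omega)\le R(x)+\inner{\nabla R(x)}{\omega}+C\norm{\omega}^2/\norm{w(x)}\qquad\text{for all }\omega .
\]
Here we use the Hessian bound when $\norm{\omega}\le c\norm{w(x)}$, and the Lipschitz bound otherwise.

Let $\cN$ be a small ball around $\bar x$, and write $w_t=w(x_t)$ and $R_t=R(x_t)$. Apply Lemma~\ref{lem:step} with $L=C/(K_0\eta_t)$, and use~\eqref{eq:across}. For a large constant $K_0$ and a small constant $\theta>0$, we obtain
\begin{equation}\label{eq:super2}
\E_te^{\lambda R_{t+1}}\le\exp\left(\lambda R_t-\tfrac{c_0}{2}\lambda\eta_t\right)
\quad\text{if }x_t\in\cN,\ \norm{w_t}\ge K_0\eta_t,\ 0<\lambda\le\theta/\eta_t .
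\end{equation}
Define $\Omega$ and $\pi_t$ as in Lemma~\ref{lem:escape}, with $S=\{\bar x\}$. We follow the same three steps.

First, choose $K_1$ so that $R\le-K_1\eta_t$ implies $\norm{w}\ge K_0\eta_t$. By~\eqref{eq:super2}, the process $\exp(\theta R_j/\eta_t)$, $j\ge t$, is a supermartingale until $x_j\notin\cN$ or $R_j>-K_1\eta_t$. Since $R_j\to0$ on $\Omega$, optional stopping shows that $R_t\le-K\eta_t$ implies $\pi_t\le\frac12$, where $K=K_1+1/\theta$.

Second, fix $\lambda=\theta/\eta_1$. Start $\exp(\lambda R_t+\frac{c_0}{2}\lambda\sum_{j<t}\eta_j)$ at any time, and stop it when the conditions of~\eqref{eq:super2} fail. This nonnegative supermartingale is almost surely bounded. Since $R$ is bounded and $\sum_j\eta_j=\infty$, it must be stopped. Hence, almost surely on $\Omega$, we have $\norm{w_t}<K_0\eta_t$ infinitely often.

Third, suppose that $x_t\in\cN$ and $\norm{w_t}<K_0\eta_t$. For a constant $b>0$, put $\xi^*=-(0,bu_0)/\sigma$, so that $-\sigma J_w\xi^*=bu_0$. If $\norm{\xi_t-\xi^*}\le1$, Taylor's formula gives
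\[
\norm{w_{t+1}/\eta_t-bu_0}\le C+C\eta_tb^2,
\]
with $C$ independent of $b$ and $t$. Choose $b$ large, and then $t$ large. Since $W$ is Lipschitz and homogeneous with $W(u_0)<0$, we get $R_{t+1}\le-K\eta_{t+1}$. Consequently,
\[
\pi_t\le1-\tfrac12\PP\left(\norm{\xi_1-\xi^*}\le1\right).
\]
This happens infinitely often almost surely on $\Omega$, whereas $\pi_t\to1$ there. Hence $\PP(\Omega)=0$, and $\PP(x_t\to\bar x)=0$.\hfill$\square$

\section{Auxiliary Lemmas}\label{app:aux}
We use the following standard facts from~\cite{vdd}.
\begin{itemize}
\item[-] \emph{Monotonicity.} A definable function of $\rho>0$ has a limit in $[-\infty,\infty]$ as $\rho\downarrow0$.
\item[-] \emph{Definable choice.} A definable family of nonempty sets has a definable selection.
\item[-] \emph{Cell decomposition.} For every finite $j$, the domain of a definable function splits into finitely many $C^j$ cells on which the function is $C^j$. After a permutation of coordinates, each cell is a $C^j$ graph over an open set.
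\item[-] \emph{Dimension.} Definable maps do not increase dimension. A definable family of sets of dimension at most $a$, over a base of dimension $b$, has dimension at most $a+b$. A definable subset of $\R^k$ with empty interior has dimension less than $k$, and so has measure zero.
\end{itemize}
These facts justify the \emph{shrinking} used above. Suppose that, for each $y$ in an open set, a definable property of $(y,\rho)$ holds for all small $\rho>0$. An admissible upper bound on $\rho$ can be chosen definably, and it is continuous on a smaller open set. The property therefore holds on some box $B'\times(0,\rho_0)$. Likewise, a definable function of $(y,\rho)$ is $C^1$ on some box of this form.

\begin{lemma}[Fiberwise closure; {\cite[Chapter 6, Section 2]{vdd}}]\label{lem:closure}
Let $Z\subseteq\R^k\times\R^j$ be definable. Outside a definable set of $y\in\R^k$ of dimension less than $k$, the fiber of $\mathrm{cl}\,Z$ over $y$ equals the closure of the fiber of $Z$ over $y$.
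\end{lemma}

\begin{lemma}[Limits of derivatives]\label{lem:deriv}
Let $B\subseteq\R^k$ be open and definable. Suppose that, for each $y\in B$, a definable function $a(y,\rho)$ is defined for small $\rho>0$ and has a finite limit $a_0(y)$ as $\rho\downarrow0$. Then $\nabla_ya(y,\rho)\to\nabla a_0(y)$ for all $y$ outside a definable set of dimension less than $k$.
\end{lemma}
\begin{proof}
Otherwise the conclusion fails on an open set. Shrink to a box on which $a$ and $a_0$ are $C^1$. By monotonicity and further shrinking, there are an index $i$, a sign and $\varepsilon>0$ such that $\pm(\partial_ia-\partial_ia_0)\ge\varepsilon$ on a box $B'\times(0,\rho_0)$. Integrate along a segment of $B'$ in the $i$-th direction, and let $\rho\downarrow0$. This contradicts the convergence of $a$ to $a_0$ at the endpoints of the segment.
\end{proof}

\end{document}
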